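# When Do Noisy Comparisons Suffice for Stochastic Convex Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stochastic Order Oracle draws a random convex loss and reports which of two points has the smaller value. In general, such answers are not enough to minimize the expected loss. Kovalev, Stonyakin and Gasnikov asked for a characterization of the noise models in which they are enough. We give one for every model specified by a set of admissible laws of the stochastic gradient. On domains of radius $R$, the limiting minimax error lies between $R\omega_0$ and $4R\omega_0$, where $\omega_0$ measures how far two indistinguishable *linear* problems can disagree. For models closed under mixtures and reflection, the same modulus determines the convergence rate.

We then reduce nonsmooth convex minimization to testing the sign of a linear function. The reduction is optimal up to logarithms for median-unbiased noise of unknown form with a linear margin, and for comparisons on minibatches. For batches of size $b$ and gradient noise bounded by $\sigma$ in $L^p$, the limiting error is $\Theta(\sigma Rb^{1/p-1})$ in every dimension. Above this level, for $M$-Lipschitz objectives in dimension $d$, accuracy $\varepsilon$ costs $\widetilde\Theta\big(d\min\{d,M^2R^2/\varepsilon^2\}+d\sigma^2R^2/(b\varepsilon^2)\big)$ comparisons.

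## 1. Introduction

A person who tries two designs can usually say which one is better, but not by how much. If a new person is drawn for each question, we face the problem

$$\min_{x\in Q}f(x),\qquad f(x)=\mathbb E_\xi f(x,\xi),\qquad Q\subset\mathbb R^d,$$

where a query $(x,y)$ returns only $\operatorname{sign}(f(x,\xi)-f(y,\xi))$ for a fresh $\xi$. This is the Stochastic Order Oracle of [2].

**Two known extremes.** Multiplying each loss by its own positive factor changes the mean and leaves all answers unchanged. For this reason no method converges in general [1, Theorem 1]; see also [3, 4]. On the other hand, Kovalev, Stonyakin and Gasnikov [1, Theorem 2] obtain the rate $d\sigma R/\sqrt N$ from $N$ comparisons when the gradient noise is exactly $\mathcal N(0,\sigma^2I_d)$. Their method inverts the known probit link. They leave open which noise models allow convergence.

**Our contribution.**

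- **Characterization of noise models** (Theorem 1). For an arbitrary set of gradient laws, we determine the limiting minimax error within a factor of 4. The error vanishes if and only if the comparison probabilities of linear losses stably determine the direction of their mean.
- **Rates for mixture-closed models** (Theorem 2). Suppose the model is closed under mixtures and reflection. Then either no method converges, or a reweighted stochastic gradient method does, with the minimax rate up to a factor $O(\sqrt d)$.
- **Reduction from convex to linear losses** (Theorem 3). Any sign test for linear losses yields an algorithm for all convex losses. In particular, the probit rate holds without knowledge of the noise law, even when that law varies with $x$.
- **Optimal bounds for minibatches** (Theorems 4 and 5). Under a moment bound alone, we determine the complexity jointly in $d$, $b$ and $\varepsilon$, up to logarithms. For bounded noise the limiting error is of order $1/b$, although a batch fluctuates on the scale $1/\sqrt b$.

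**Related work.** The information carried by single comparisons of *linear* utilities is studied in binary choice models [5] and in social choice [6]. Chen, Scheinberg and Xiong [4] show that exact comparisons of sample losses need not identify the gradient direction. They recover it when each answer passes through a smooth link. Hazan, Levy and Shalev-Shwartz [7] analyze normalized gradient descent with batches of size $\varepsilon^{-2}$, and show that it can fail with batches of order $\varepsilon^{-1}$. The noiseless term in our lower bound is due to Zhang, Zhang, Qi and Lin [8].

Our proofs borrow several tools. The modulus of continuity and its duality with affine estimators come from [9, 10], and geometric step sizes from [11]. Recovering ratios of derivatives by bisection appears in [12], and multilevel estimation in [13]. Stochastic cutting planes followed by a tournament of line searches are used in [14, 15], and [15] exploits that a cut needs to be accurate in only one direction. A Berry–Esseen condition for the sign of a batch gradient appears in [16]. Our minibatch lower bounds adapt the rare-event example of [7] and the Fisher information method of [17].

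## 2. Setup and Main Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(R)$ for the centered ball of radius $R$. The domain $Q\subseteq\mathbb B(R)$ is convex and compact, with nonempty interior. The letters $c,C$ denote absolute constants.

An *instance* is a jointly measurable family of convex losses $f(\cdot,\xi)$ on $Q$ with a finite continuous mean $f$. By Fubini's theorem, for almost every $x$ the gradient $\nabla f(x,\xi)$ exists almost surely. Let $P_x$ be its law.

**Definition 1 (Noise model).** A noise model is a nonempty set $\mathcal G$ of integrable laws $P$ on $\mathbb R^d$ whose means satisfy $\|m_P\|\le M$. An instance *follows* $\mathcal G$ if $P_x\in\mathcal G$ for almost every $x$.

For such an instance $m_{P_x}\in\partial f(x)$, and $f$ is $M$-Lipschitz. Moment bounds, symmetry and Gaussian noise are all assumptions of this form.

**Definition 2 (Minimax risk).** An algorithm knows $\mathcal G$ and $Q$ and may be randomized. It adaptively compares at most $N$ pairs in $Q$, each on a fresh sample, and outputs $\hat x\in Q$. Ties are answered by a fair coin. We put

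$$\mathcal L_N(\mathcal G,Q)=\inf_{\text{algorithms}}\ \sup_{\text{instances following }\mathcal G}\mathbb E f(\hat x)-f^*,\qquad \mathcal L_N(\mathcal G)=\sup_{Q\subseteq\mathbb B(R)}\mathcal L_N(\mathcal G,Q).$$

A *linear query* to $P$ in direction $e$ returns the sign of $\langle g,e\rangle$ for a fresh $g\sim P$, with the same tie rule. Its mean is the *profile*

$$\psi_P(e)=\mathbb P(\langle g,e\rangle>0)-\mathbb P(\langle g,e\rangle<0).$$

We measure the disagreement between two means by

$$\Delta(m,m')=\max_{\|v\|\le1}\min\{\langle m,v\rangle,-\langle m',v\rangle\}.$$

It is zero exactly when $m$ and $m'$ lie on a common ray from the origin.

**Definition 3 (Modulus).** Let $\pi$ range over probability measures on $\mathbb R^d$, and let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm. Define

$$\omega(\eta)=\inf_\pi\sup\big\{\Delta(m_P,m_{P'}):P,P'\in\mathcal G,\ \|\psi_P-\psi_{P'}\|_\pi\le\eta\big\},\qquad\omega_0=\lim_{\eta\downarrow0}\omega(\eta).$$

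All our algorithms use the oracle through the following lemma, proved in Appendix A.

**Lemma 1 (Linearization).** Consider an instance following $\mathcal G$. Fix $z\in Q$, numbers $\rho,\delta>0$, and a procedure that makes at most $n$ adaptive linear queries. One can draw $x\in Q$ with $\|x-z\|\le\rho$ and $P_x\in\mathcal G$ almost surely, and simulate the procedure on $P_x$ with at most $n$ comparisons. The simulation is exact with probability at least $1-\delta$. The mean $m=m_{P_x}$ satisfies

$$\langle m,z-y\rangle\ge f(z)-f(y)-2M\rho\qquad\text{for all }y\in Q.\tag{1}$$

We call this *running the procedure at $z$*. Its cost does not depend on $\rho$ or $\delta$.

## 3. General Noise Models

**Theorem 1.** Let $\mathcal G$ be any noise model.

(a) For every $N\ge1$,

$$\mathcal L_N(\mathcal G)\ge R\omega_0,\qquad\mathcal L_N(\mathcal G,\mathbb B(R))\ge\frac{R\omega_0^3}{2M^2}.$$

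(b) Let $\eta\in(0,1]$ and $\gamma\in(0,M]$. If $N\ge Cd\,\eta^{-4}(M/\gamma)^2\log^2(3M/\gamma)$, then

$$\mathcal L_N(\mathcal G)\le4R\,\omega(\eta)+12R\gamma.$$

Consequently,

$$R\omega_0\le\lim_{N\to\infty}\mathcal L_N(\mathcal G)\le4R\omega_0.$$

The risk vanishes, on the ball or uniformly over all domains, if and only if $\omega_0=0$.

The proof is in Appendix B. The definition of $\omega_0$ involves only pairs of linear losses. Thus curvature, kinks and noise that varies with $x$ increase the limiting error by at most a factor of 4.

**Remark 1.** Suppose that $\mathcal G$ is weakly compact and uniformly integrable, and that its laws have no atom at zero. Then

$$\omega_0=\max\{\Delta(m_P,m_{P'}):\psi_P=\psi_{P'}\},$$

as shown in Appendix B. In this case comparisons suffice *if and only if laws with the same profile have means on a common ray*.

### 3.1 Mixture-Closed Models

If a population may contain its types in unknown proportions, the noise model is convex. For symmetric models of this kind, the modulus also gives the rate.

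**Theorem 2.** Suppose that $\mathcal G$ is closed under finite mixtures and under $g\mapsto-g$. Then, for every $N\ge1$,

$$\tfrac14R\,\omega(N^{-1/2})\le\mathcal L_N(\mathcal G,\mathbb B(R))\le\mathcal L_N(\mathcal G)\le6\sqrt d\,R\,\omega(N^{-1/2}).$$

The upper bound comes from projected stochastic gradient descent with one comparison per step. Its gradient estimate is $o\,W(e)$, where $o$ is the answer in a random direction $e$ and $W$ is a fixed vector function.

The proof is in Appendix C.

As an example, let $f(x,\xi)$ be the distance from $x$ to $\xi$ in a known norm. Its gradient $g$ lies on the dual unit sphere, and we let $\mathcal G$ be all laws on that sphere. Here $g$ is an odd continuous function of $g/\|g\|$. The profile determines the odd part of the law of $g/\|g\|$ [18], so it determines $m_P$. By Remark 1, $\omega_0=0$, with no symmetry assumption on $\xi$.

## 4. From Sign Tests to Optimal Rates

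Many useful models are not convex. For these we reduce optimization to a decision problem about linear losses.

**Assumption 1 (Sign tests).** Each $P\in\mathcal G$ has a seminorm $\|\cdot\|_P$, unknown to the algorithm, with $\mathbb E\|G\|_P\le1$ for $G\sim\mathcal N(0,I_d)$. There is a nonincreasing function $n:(0,\infty)\to[1,\infty]$ with the following property. Given $e\in\mathbb R^d$ and a tolerance $w$ with $n(w)<\infty$, a test makes at most $n(w)$ linear queries and returns a sign. If $|\langle m_P,e\rangle|>w\|e\|_P$, it returns $\operatorname{sign}\langle m_P,e\rangle$ with probability at least $3/4$.

Comparisons provide no unit for derivatives, so our algorithm builds one. It finds a direction $u$ with a large derivative and measures all other derivatives as multiples of that one. It then combines many coarse measurements with a few accurate ones.

For $w\in(0,M]$ and $\delta\in(0,1)$, put

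$$L=\log\frac{3dM}{w\delta},\qquad K=\min\Big\{\sqrt d,\frac Mw\Big\},\qquad J=\lfloor\log_2K\rfloor.$$

With a large absolute constant $C_0$, put

$$\Lambda=C_0L,\qquad A=4\sqrt\Lambda,\qquad w_j=2^jw,\qquad n_j=\lceil4^j\Lambda^3\rceil.$$

Let $\mathrm{Test}_j(e)$ be the majority of $\lceil8\Lambda\rceil$ sign tests with tolerance $w_j$. Every call uses fresh randomness.

> **Algorithm 1: Multilevel comparison cuts**
>
> **Subroutine Cut.** All vectors $e$ are independent $\mathcal N(0,I_d)$.
>
> 1. Let $u$ be the average of $\mathrm{Test}_0(e)\,e$ over $n_0$ vectors $e$.
> 2. For $j\le J$, compute $a_j(e)$, whenever it is needed, by $\lceil\log_2(2AM/w)\rceil$ bisections of $[-A,A]$. The midpoint $a$ replaces the left end if $\mathrm{Test}_j(e-au)=+1$, and the right end otherwise. The value is the final left end.
> 3. If $K=M/w$, put $g_0=0$. Otherwise let $g_0$ be the least-squares fit of $a_J(e)\approx\langle g_0,e\rangle$ over $n_J$ vectors $e$. Put $a_{J+1}(e)=\langle g_0,e\rangle$.
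> 4. Return
> $$\hat g=g_0+\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}\big(a_j(e_{ji})-a_{j+1}(e_{ji})\big)e_{ji},$$
> or any nonzero vector if $\hat g=0$.
>
> **Main loop.** Put $Q_1=Q$ and $T=\lceil3(d+1)L\rceil$. For $t\le T$, run Cut at the centroid $z_t$ of $Q_t$, and put $Q_{t+1}=\{y\in Q_t:\langle\hat g_t,z_t-y\rangle\ge0\}$.
>
> **Output.** Merge $z_1,\dots,z_T$ along a balanced binary tree. To merge $y$ and $y'$, bisect $[y,y']$ a total of $\lceil\log_2(2M/w)\rceil$ times, running $\mathrm{Test}_0(y'-y)$ at each midpoint. The midpoint replaces the end on the side of $y'$ if the answer is $+1$, and the other end otherwise. Keep either final end.

**Theorem 3.**

(a) Under Assumption 1, Algorithm 1 makes at most

$$CL^7d\max_{1\le k\le K}k^2\,n(kw)$$

comparisons. With probability at least $1-\delta$, its output satisfies $f(\hat x)-f^*\le CLRw$.

(b) Conversely, if $\mathcal L_N(\mathcal G)<\varepsilon$, then Assumption 1 holds with $\|e\|_P=\|e\|/\sqrt d$ and $n(w)=N$ for $w\ge5\sqrt d\,\varepsilon/R$.

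The proof is in Appendix D. Taking $\delta=w/M$ gives the same bound in expectation. So in fixed dimension, for every noise model, convex minimization costs as much as one sign test, up to logarithmic factors in the cost and in the accuracy.

**Remark 2 (Strong convexity).** Let $f$ be $\mu$-strongly convex and put $\gamma=CLw$. If $R\ge8\gamma/\mu$, an error of $\gamma R$ places $\hat x$ within $R/2$ of the minimizer. Restarting inside that ball reaches error $8\gamma^2/\mu$ after $O(\log(2+\mu R/\gamma))$ runs, each failing with probability at most $\delta$.

### 4.1 Specific Case I: Median-Unbiased Noise

Suppose that every $P\in\mathcal G$ satisfies

$$\mathbb P(\langle g-m_P,v\rangle<t)\ge\tfrac12+\varphi(t)\qquad\text{for all unit }v\text{ and }t>0,$$

where $\varphi$ is positive and nondecreasing. A majority vote in direction $e$ satisfies Assumption 1 with $\|e\|_P=\|e\|/\sqrt d$ and $n(w)=C\varphi(w/\sqrt d)^{-2}$. Hence the risk vanishes.

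For the linear margin $\varphi(t)=\frac14\min\{1,t/\sigma\}$, Theorem 3 gives accuracy $\varepsilon$ with

$$\widetilde O\Big(N_0+\frac{d^2\sigma^2R^2}{\varepsilon^2}\Big)\text{ comparisons},\qquad N_0:=d\min\Big\{d,\frac{M^2R^2}{\varepsilon^2}\Big\}.\tag{2}$$

This covers Gaussian noise with any unknown covariance $\Sigma(x)\preceq\sigma^2I_d$. The second term is necessary by [1, Theorem 2(b)], which bounds the probit risk on the ball from below by $\frac1{100}\min\{MR,d\sigma R/\sqrt N\}$. The first term is necessary by (3) below. The upper bound of [1] has a constant that is exponential in $M^2/\sigma^2$, and (2) has no such factor.

### 4.2 Specific Case II: Minibatch Comparisons

Now let the oracle compare the average of $b$ fresh losses at the two points. Fix $p\in(1,\infty]$ and $0<\sigma\le M$. Let $\mathcal G_{b,p}$ consist of the laws of averages of $b$ i.i.d. vectors $g_i$ whose mean satisfies $\|m\|\le M$ and for which $\|g_i-m\|$ has $L^p$ norm at most $\sigma$. Put

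$$\beta=\sigma b^{1/p-1}.$$

**Theorem 4.**

(a) The model $\mathcal G_{b,p}$ has $\omega_0\le C\beta$. Hence $\lim_N\mathcal L_N(\mathcal G_{b,p})\le CR\beta$.

(b) If $CR\beta\log^{3/2}(3bdMR/\varepsilon)\le\varepsilon\le MR$, then Algorithm 1 attains expected error $\varepsilon$ with

$$\widetilde O\Big(N_0+\frac{d\sigma^2R^2}{b\,\varepsilon^2}\Big)\text{ comparisons}.$$

**Theorem 5.** For all $N,b\ge1$,

$$\mathcal L_N(\mathcal G_{b,p},\mathbb B(R))\ge\max\Big\{\frac{R\beta}{32},\ \frac{\sigma R}{88}\min\Big\{1,\sqrt{\frac d{Nb}}\Big\}\Big\}.$$

Both proofs are in Appendix E.

**Discussion.** By [8], for $d\ge d_0$ and $\varepsilon\le cMR$, a randomized method needs

$$\Omega\big(N_0/\log(N_0/d)\big)\tag{3}$$

exact values to minimize a convex $M$-Lipschitz function on the ball to accuracy $\varepsilon$ with probability $1/2$. Two values simulate a noiseless comparison, so (3) applies to both of our cases. Together with Theorem 5, it shows that in this range every term of Theorem 4(b) is optimal up to logarithms.

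For bounded noise, the critical batch size is $\Theta(\sigma R/\varepsilon)$. Under a variance bound alone it is $\Theta(\sigma^2R^2/\varepsilon^2)$. A normalized batch gradient answers any linear query. So, for convex Lipschitz losses, the feedback of [7] already suffices at batch size $\widetilde O(1/\varepsilon)$. We make no claim about normalized gradient descent itself.

**Table 1.** Results for Stochastic Order Oracles.

| Noise model | Work | Limiting error | Finite budget |
|---|---|---|---|
| Bounded, one sample | [1] | $\Theta(MR)$ | — |
| Known $\mathcal N(0,\sigma^2I_d)$ | [1] | $0$ | $N=O_{M/\sigma}(d^2\sigma^2R^2/\varepsilon^2)$ |
| Arbitrary $\mathcal G$ | Theorems 1, 3 | $\Theta(R\omega_0)$ | reduces to sign tests |
| Convex and symmetric | Theorem 2 | $\Theta(R\omega_0)$ | error $R\,\omega(N^{-1/2})$, within $O(\sqrt d)$ |
| Median-unbiased, linear margin | Section 4.1 | $0$ | $N=\widetilde\Theta(N_0+d^2\sigma^2R^2/\varepsilon^2)$ |
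| Batch $b$, moment $p$ | Theorems 4, 5 | $\Theta(\sigma Rb^{1/p-1})$ | $N=\widetilde\Theta(N_0+d\sigma^2R^2/(b\varepsilon^2))$ |

## 5. Conclusion

For noise models given by gradient laws, linear losses decide whether comparisons suffice. Pairs of linear problems determine the limiting error within a factor of 4, and sign tests for linear problems determine the cost in fixed dimension.

**Limitations and open problems.** Definition 1 does not express assumptions that tie together the noise at different points. Our upper bounds still apply to such models, but comparisons of distant points may reveal more. The method behind Theorem 1 is not computationally efficient for a general model, and Lemma 1 may use very small probing radii. We do not know whether the factor $\sqrt d$ in Theorem 2 can be removed by using a finer modulus.

---

# Supplementary Material

We use standard facts on Rademacher complexity, Gaussian concentration, Gaussian matrices and Bernstein's inequality from [19].

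## A. Proof of Lemma 1

*Step 1.* Choose a cube of side $s$ inside the interior of $Q$ and within distance $\rho$ of $z$. Draw $x$ uniformly from it, so that $P_x\in\mathcal G$ almost surely. Inequality (1) follows from $\langle m,x-y\rangle\ge f(x)-f(y)$, the bound $\|m\|\le M$, and the Lipschitz property of $f$.

Answer a linear query with unit direction $e$ by comparing $x+he$ with $x-he$. For small $h$, both points lie in $Q$. Answer the query $e=0$ by a coin.

*Step 2.* Fix a convex loss and a unit vector $e$. On each line parallel to $e$, the sign of the derivative is monotone with values in $\{-1,0,1\}$, so it changes at no more than two points. Unless $x$ is within $h$ of such a point, the comparison has the same sign as the derivative at $x$.

Each projection of the cube onto a hyperplane has volume at most $\sqrt d\,s^{d-1}$. A mismatch therefore has probability at most $4h\sqrt d/s$.

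*Step 3.* Condition on the seed of the procedure, the $n$ samples and the tie coins. All are independent of $x$. The decision tree of the procedure has fewer than $2^n$ query nodes, and each has a fixed loss and direction. The probability of a mismatch at some node is at most $2^{n+2}h\sqrt d/s$, which is at most $\delta$ for small $h$. ∎

Below we analyze exact linear queries. The error never exceeds $2MR$, so the simulation adds an arbitrarily small amount to the risk.

## B. General Noise Models

### B.1 Proof of Theorem 1(a)

*Step 1.* We may assume $\omega_0>0$. Fix a small $\alpha>0$ and a finite $\alpha$-net $V$ of the unit sphere. For $v\in V$, let

$$Q_v=\operatorname{conv}\big(\{\pm Rv\}\cup\mathbb B(\alpha R)\big),$$

and choose an algorithm on $Q_v$ with risk at most $\mathcal L_N(\mathcal G)+\alpha$. We may assume it makes exactly $N$ queries. Let $\pi$ be the law of the query direction $e_t=x_t-y_t$ when $v\in V$ and $t\le N$ are uniform and all answers are fair coins.

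*Step 2.* The linear instance $\langle g,x\rangle$ with $g\sim P\in\mathcal G$ follows $\mathcal G$. Its transcript has density $\prod_t(1+o_t\psi_P(e_t))$ relative to fair coins. Replacing one factor at a time shows that, for each $v$, the transcripts under $P$ and $P'$ have total variation distance at most

$$2^NN|V|\,\|\psi_P-\psi_{P'}\|_\pi.$$

By Definition 3, there are $P,P'\in\mathcal G$ for which this quantity is at most $\alpha$ and whose means satisfy $\Delta:=\Delta(m,m')\ge\omega_0-\alpha$.

*Step 3.* Choose $v\in V$ such that $\langle m,v\rangle$ and $-\langle m',v\rangle$ are both at least $a:=\Delta-\alpha M$. Each $x\in Q_v$ is within $\alpha R$ of $tRv$ for some $|t|\le1$. Comparing $x$ with $\mp Rv$, its errors on the two instances are at least

$$aR(1+t)-\alpha MR\qquad\text{and}\qquad aR(1-t)-\alpha MR.$$

Errors are nonnegative, so the two risks sum to at least $2R(1-\alpha)(a-\alpha M)$. Letting $\alpha\to0$ proves the first bound.

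*Step 4.* For the ball, apply Steps 1 and 2 to a single algorithm. Write $\bar m=m/\|m\|$ and $\bar m'=m'/\|m'\|$. The error of $x$ under $P$ is

$$\langle m,x\rangle+R\|m\|\ge\frac{\|m\|}{2R}\|x+R\bar m\|^2,$$

and likewise under $P'$. We have $\|m\|,\|m'\|\ge\Delta$ and $\|\bar m-\bar m'\|\ge2\Delta/M$. Hence the two errors sum to at least $R\Delta^3/M^2$. Conclude as in Step 3. ∎

### B.2 Proof of Theorem 1(b)

*Step 1.* Choose $\pi$ for which the supremum in Definition 3 is at most $\omega(\eta)+\gamma$. Choose a countable $\mathcal G'\subseteq\mathcal G$ whose pairs $(\psi_P,m_P)$ are dense, in $L^2(\pi)\times\mathbb R^d$, among those of $\mathcal G$.

Given an unknown $P\in\mathcal G$ with mean $m$, query $n$ independent directions $e_i\sim\pi$ and obtain answers $o_i$. For $P'\in\mathcal G'$ put

$$\ell(P')=\frac1n\sum_i\big(o_i-\psi_{P'}(e_i)\big)^2,\qquad\text{so that}\qquad\mathbb E\ell(P')=\|\psi_{P'}-\psi_P\|_\pi^2+1-\|\psi_P\|_\pi^2.$$

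Every profile is an average of the functions $e\mapsto\operatorname{sign}\langle g,e\rangle$. The profiles therefore have Rademacher complexity $O(\sqrt{d/n})$. By contraction and bounded differences, $n=C\eta^{-4}(d+\log(1/\delta))$ queries give

$$\sup_{\mathcal G'}|\ell-\mathbb E\ell|\le\eta^2/6$$

with probability at least $1-\delta$. We work on this event.

*Step 2.* Call $P'$ plausible if $\ell(P')\le\inf_{\mathcal G'}\ell+\eta^2/2$. Every $P'\in\mathcal G'$ with $\|\psi_{P'}-\psi_P\|_\pi^2\le\eta^2/6$ is plausible. Every plausible $P'$ has $\|\psi_{P'}-\psi_P\|_\pi\le\eta$.

Select a plausible law whose mean $m'$ has norm within $\gamma$ of the supremum over plausible laws. By density, $\|m'\|\ge\|m\|-\gamma$. Output $u=m'/\|m'\|$, or any unit vector if $m'=0$.

If $m,m'\ne0$, taking $v$ along $\bar m-u$ in the definition of $\Delta$ gives

$$\tfrac12\min\{\|m\|,\|m'\|\}\,\|\bar m-u\|\le\Delta(m,m')\le\omega(\eta)+\gamma.$$

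Since $\|\bar m-u\|\le2$, it follows that

$$\big\|m-\|m\|u\big\|\le\theta:=2\omega(\eta)+4\gamma.\tag{4}$$

This also holds if $m=0$ or $m'=0$, since then $\|m\|\le\gamma$.

*Step 3.* Let $S=\{y\in Q:f(y)\le f^*+2R(\theta+\gamma)\}$. Take $x\in Q\setminus S$, let $y$ be its projection onto $S$, and put $D=\|x-y\|$.

The segment from a minimizer to $x$ leaves $S$ within distance $2R$ of the minimizer. By convexity, the slope of $f$ beyond that point is at least $\theta+\gamma$. Hence $f(x)-f(y)\ge(\theta+\gamma)D$.

Run Steps 1 and 2 at $x$. By (1) and (4), $\|m\|\langle u,x-y\rangle\ge\gamma D-2M\rho$. Put $\kappa=\gamma/(2M)\le\frac12$. Then

$$\langle u,x-y\rangle\ge\kappa D\qquad\text{whenever }D\ge4M\rho/\gamma.\tag{5}$$

*Step 4.* Start from any $x_0\in Q$, let $u_t$ be the direction obtained at $x_t$, and iterate

$$x_{t+1}=\operatorname{Proj}_Q(x_t-\kappa r_tu_t),\qquad r_t=2R(1-\kappa^2)^{t/2},$$

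for $T=\lceil2\kappa^{-2}\log(2M/\gamma)\rceil$ steps. Take $\rho\le\gamma r_T/(16M)$. We show by induction that $D_t:=\operatorname{dist}(x_t,S)\le r_t$.

If $D_t<r_t/4$, then $D_{t+1}\le\frac34r_t\le r_{t+1}$. Otherwise (5) gives

$$D_{t+1}^2\le D_t^2-2\kappa^2r_tD_t+\kappa^2r_t^2\le(1-\kappa^2)r_t^2.$$

The last inequality holds at $D_t=0$ and $D_t=r_t$, and hence between them by convexity.

Since $r_T\le R\gamma/M$, we get $f(x_T)-f^*\le4R\omega(\eta)+11R\gamma$. With $\delta=\gamma/(4MT)$, all failures add at most $R\gamma$ to the expected error. The cost $Tn$ is within the stated budget. ∎

### B.3 Proof of Remark 1

Every pair with equal profiles has $\Delta\le\omega_0$. For the converse, let $\pi$ be standard Gaussian. Take pairs whose profile distance tends to zero and with $\liminf\Delta\ge\omega_0$, and pass to weak limits $P,P'\in\mathcal G$.

The means converge by uniform integrability. The profiles converge at each $e$ with $P(e^\perp)=P'(e^\perp)=0$, and this holds for almost every $e$. So $\psi_P=\psi_{P'}$ almost everywhere. A profile at $e$ is the limit of its averages over small balls centered at $e$, so equality holds everywhere. ∎

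## C. Proof of Theorem 2

*Step 1.* Let $\check P$ be the reflection of $P$, and put $\eta=1/(2\sqrt N)$. Define

$$H_\pi=\sup\{\|m_P\|:P\in\mathcal G,\ \|\psi_P\|_\pi\le\eta\}.$$

The mixture $(P+\check P')/2$ has profile $(\psi_P-\psi_{P'})/2$, and its mean has norm at least $\Delta(m_P,m_{P'})$. Conversely, the pair $(P,\check P)$ has profile distance $2\|\psi_P\|_\pi$ and $\Delta=\|m_P\|$. Therefore

$$\omega(N^{-1/2})=\inf_\pi H_\pi.$$

*Step 2.* Fix an algorithm on the ball, and let $\pi$ be the law of a uniformly chosen query direction under fair answers. Let $\|\psi_P\|_\pi\le\eta$. The law $\frac34P+\frac14\check P$ and its reflection have profiles $\pm\psi_P/2$ and means $\pm m_P/2$.

For either linear instance, the chain rule gives

$$\mathrm{KL}(\text{fair transcript}\,\|\,\text{actual transcript})=-\frac N2\int\log\big(1-\psi_P^2/4\big)\,d\pi\le\frac{N\eta^2}6=\frac1{24}.$$

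By Pinsker's inequality, the two actual transcripts are within total variation distance $1/2$. Their errors sum to $R\|m_P\|$ at every point of the ball. One risk is therefore at least $R\|m_P\|/4$. Taking the supremum over $P$ proves the lower bound.

*Step 3.* Fix $\pi$ and $H>H_\pi$. Mixing $P$ with $\check P$ scales $(\psi_P,m_P)$ by any factor in $[-1,1]$. Hence $\|m_P\|\le H\max\{1,\|\psi_P\|_\pi/\eta\}$ for all $P\in\mathcal G$.

Closed balls of $L^2(\pi)$ are weakly compact, and the pairs $(\psi_P,m_P)$ form a convex set. Sion's minimax theorem gives, for each coordinate $i$,

$$\min_{\|W_i\|_\pi\le H/\eta}\ \sup_P\big((m_P)_i-\langle W_i,\psi_P\rangle_\pi\big)=\sup_P\Big((m_P)_i-\frac H\eta\|\psi_P\|_\pi\Big)\le H.$$

By reflection, the same $W_i$ also bounds the absolute value by $H$.

*Step 4.* Let $W=(W_1,\dots,W_d)$, draw $e\sim\pi$, and let $o$ be the answer. The estimate $oW(e)$ of $m_P$ has bias at most $\sqrt d\,H$ and second moment at most $B^2:=4dNH^2$.

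Run projected stochastic gradient descent with step $2R/(B\sqrt N)$ and average the iterates. The usual telescoping bound, together with (1), gives expected error at most

$$\frac{2RB}{\sqrt N}+2R\sqrt d\,H+2M\rho=6\sqrt d\,RH+2M\rho.$$

Take the infimum over $\pi$, $H$ and $\rho$. ∎

## D. Proof of Theorem 3

Call an event *negligible* if its probability is at most $Ce^{-\Lambda}$. Over the whole run we exclude at most $Cd^2\Lambda^5$ such events. For large $C_0$, their total probability is at most $\delta/3$.

By Hoeffding's inequality, outside a negligible event,

$$\mathrm{Test}_j(e)\,\langle m,e\rangle\ge-w_j\|e\|_P.\tag{6}$$

For a unit vector $e$, Jensen's inequality gives $\mathbb E\|G\|_P\ge\|e\|_P\,\mathbb E|\langle G,e\rangle|$. Hence

$$\|e\|_P\le\sqrt{\pi/2}\,\|e\|\le2\|e\|,\tag{7}$$

where $\pi$ is now the usual constant. In particular, Gaussian concentration applies to $\|\cdot\|_P$.

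### D.1 The subroutine Cut

**Lemma 2.** There is an absolute constant $C_1$ with the following property. Fix $P\in\mathcal G$ with mean $m$, and fix $v$ with $\|v\|\le1$ and $\langle m,v\rangle\ge C_1Aw$. Outside $Cd\Lambda^4$ negligible events, Cut returns $\hat g$ with $\langle\hat g,v\rangle>0$.

*Proof. Step 1.* By (6),

$$\mathrm{Test}_0(e)\langle m,e\rangle\ge|\langle m,e\rangle|-2w\|e\|_P.$$

Outside negligible events, the average of $|\langle m,e\rangle|$ over the $n_0$ vectors lies in $[\frac34\|m\|,\|m\|]$, and the average of $\|e\|_P$ is at most 2. Taking $C_1\ge16$ ensures $\|m\|\ge16w$. Therefore

$$\lambda:=\langle m,u\rangle\in\big[\tfrac12\|m\|,\|m\|\big],\qquad\|u\|_P\le2.$$

We condition on such a $u$.

*Step 2.* Outside a negligible event, a Gaussian $e$ satisfies $|\langle m,e\rangle|\le A\lambda$ and $\|e\|_P\le A$. Then $\|e-au\|_P\le3A$ for all $|a|\le A$. By (6), the ends $a_-\le a_+$ of the bisection interval always satisfy

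$$\langle m,e\rangle-\lambda a_-\ge-3Aw_j,\qquad\langle m,e\rangle-\lambda a_+\le3Aw_j.$$

The final interval has length at most $w/M$, and $\lambda\le M$. Hence

$$|\lambda a_j(e)-\langle m,e\rangle|\le4Aw_j\qquad(j\le J).\tag{8}$$

For the analysis, replace any computed value that violates (8) by $\langle m,e\rangle/\lambda$. This changes the run only on negligible events, and different calls remain independent. We may therefore assume that (8) always holds.

*Step 3.* We claim that

$$\|\lambda g_0-m\|\le8Aw_J.\tag{9}$$

If $K=M/w$, this follows from $\|m\|\le M\le2w_J$. Otherwise $n_J\ge d\Lambda^3/4$. Outside a negligible event, the $n_J\times d$ Gaussian matrix then has least singular value at least

$$\sqrt{n_J}-\sqrt d-\sqrt{2\Lambda}\ge\sqrt{n_J}/2.$$

By (8), the vector of errors has norm at most $4Aw_J\sqrt{n_J}$, which gives (9). We also condition on $g_0$.

*Step 4.* The expectations in the formula for $\hat g$ telescope, and $\mathbb E[a_{J+1}(e)e]=g_0$. Thus $\mathbb E\hat g=\mathbb E[a_0(e)e]$, and (8) gives

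$$|\lambda\,\mathbb E\langle\hat g,v\rangle-\langle m,v\rangle|\le4Aw.$$

By (8) and (9), the variable $\lambda(a_j(e)-a_{j+1}(e))$ has subgaussian norm at most $CAw_j$. Its product with $\langle e,v\rangle$ therefore has subexponential norm at most $CAw_j$. By Bernstein's inequality, outside a negligible event, the average of these products at level $j$ deviates from its mean by at most

$$CAw_j\sqrt{\Lambda/n_j}\le CAw/\Lambda.$$

There are $J+1\le\Lambda$ levels. So $\lambda\langle\hat g,v\rangle\ge\langle m,v\rangle-CAw$, which is positive for large $C_1$. ∎

### D.2 Part (a)

*Step 1.* Take $\rho\le Rw/M$ and put $\alpha=w/M$. Let $Y$ be uniform on $(1-\alpha)x^*+\alpha Q$ and independent of the algorithm. Then $f(Y)\le f^*+2Rw$.

Suppose that $f(z_t)>f^*+2R(C_1A+2)w$. By (1), the vector $v=(z_t-Y)/(2R)$ satisfies the hypothesis of Lemma 2. This vector is fixed before Cut draws its randomness. Hence the $t$-th cut keeps $Y$, outside negligible events.

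By Grünbaum's theorem [20], a halfspace through the centroid retains at most a fraction $1-1/e$ of the volume. Therefore

$$\mathbb P(Y\in Q_{T+1})\le\alpha^{-d}(1-1/e)^T\le e^{-L}\le\delta/3.$$

Outside this event and the negligible ones, some $z_t$ has error at most $2R(C_1A+2)w$.

*Step 2.* Consider the merging of $y$ and $y'$. If the answer at a midpoint $z$ is $+1$, then (6) and (7) give $\langle m,y'-z\rangle\ge-4Rw$. By (1), $f(z)\le f(y')+6Rw$. Similarly, the answer $-1$ gives $f(z)\le f(y)+6Rw$.

The values of $f$ at the two final ends differ by at most $Rw$. The merged point thus has value at most $\min\{f(y),f(y')\}+7Rw$. The tree has depth $\lceil\log_2T\rceil=O(L)$, so the final error is at most $CLRw$. The remaining probability $\delta/3$ covers the simulations of Lemma 1.

*Step 3.* Level $j$ of Cut uses $O(4^j\Lambda^4)$ calls to Test, each of cost $O(\Lambda\,n(w_j))$. Computing $u$ and $g_0$ has at most the order of cost of levels $0$ and $J$. Summing over at most $\Lambda$ levels and $T=O(dL)$ cuts gives the stated bound. Merging adds only $O(dL^3n(w))$ comparisons. ∎

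### D.3 Part (b)

Use the net and the domains $Q_v$ of Appendix B.1, with $\alpha=\min\{\frac12,\varepsilon/(2MR)\}$. Given $e\ne0$, choose $v\in V$ within $\alpha$ of $e/\|e\|$. Run an algorithm with risk below $\varepsilon$ on $Q_v$, answering its comparisons by linear queries. Return $-\operatorname{sign}\langle\hat x,v\rangle$, breaking a tie arbitrarily.

If $|\langle m,e\rangle|>5\varepsilon\|e\|/R$, a wrong answer forces an error of at least $5\varepsilon-2\alpha MR\ge4\varepsilon$. By Markov's inequality, this has probability at most $1/4$. ∎

## E. Minibatch Comparisons

### E.1 The median of a batch

**Lemma 3.** There is an absolute constant $C_*$ with the following property. Let $p\in(1,\infty]$, and let $Z_1,\dots,Z_b$ be i.i.d. copies of a centered variable $Z$ with $\|Z\|_{L^p}\le1$. For every $t\ge C_*b^{1/p-1}$,

$$\mathbb P\Big(\frac1b\sum_iZ_i<t\Big)\ge\frac12+\frac1{34}\min\{1,t\sqrt b\}.$$

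*Proof. Step 1.* Take $C_*\ge32$, and put $k=b^{1/p}$ and $s=bt\ge C_*k$. The moment bound gives

$$b\,\mathbb E\big[|Z|\mathbf 1_{|Z|>k}\big]\le k.$$

For $a\ge k$, let $U$ be $Z$ clipped to $[-a,a]$, and put $V(a)=b\,\mathbb EU^2/a^2$. The function $V$ is continuous and tends to zero at infinity. The last display implies

$$b\,\mathbb P(U\ne Z)\le k/a,\qquad b|\mathbb EU|\le k,\qquad b\,\mathbb E|U|^3\le ka^2(V(a)+1).\tag{10}$$

For the third bound, split according to whether $|Z|\le k$.

*Step 2.* Suppose that $V(s)\le1/32$, and take $a=s$. Chebyshev's inequality and (10) give

$$\mathbb P\Big(\sum_iZ_i\ge s\Big)\le\frac ks+4V(s)\le\frac14.$$

This case always applies when $p\le2$, since then $V(s)\le bs^{-p}\le1/32$.

*Step 3.* Otherwise $p>2$, and there is $a>s$ with $V(a)=1/32$. Then $a^2\le32b$, and by (10) the variance of $\sum_iU_i$ lies in $[a^2/64,a^2/32]$. The Berry–Esseen theorem and (10) give

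$$\mathbb P\Big(\sum_iZ_i<s\Big)\ge\Phi\Big(\frac sa\Big)-\frac{Ck}a\ge\frac12+\frac s{3a}-\frac{Ck}a,$$

where $\Phi$ is the standard normal distribution function. For large $C_*$, this is at least $\frac12+\frac s{6a}\ge\frac12+\frac{t\sqrt b}{34}$. ∎

### E.2 Proof of Theorem 4

*Part (a).* Suppose that $\Delta(m_P,m_{P'})>2C_*\beta$. Then there is a spherical cap of chordal radius $C_*\beta/M$ on which $\langle m_P,v\rangle\ge C_*\beta$ and $\langle m_{P'},v\rangle\le-C_*\beta$.

On this cap, Lemma 3 gives $\psi_P\ge c/\sqrt b$ and $\psi_{P'}\le-c/\sqrt b$. For $\pi$ uniform on the sphere, $\|\psi_P-\psi_{P'}\|_\pi$ is thus bounded below independently of the pair. Hence $\omega_0\le2C_*\beta$, and Theorem 1 applies.

*Part (b).* Let $q=\min\{p,2+\log b\}$, so that $b^{1/q}\le3b^{1/p}$. Write $\zeta=g_1-m$ for the noise of one sample, and define

$$\|e\|_P=\frac{\|\langle\zeta,e\rangle\|_{L^q}}{\sigma\sqrt q}.$$

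A standard normal variable has $L^q$ norm at most $\sqrt q$. By Jensen's inequality and Fubini's theorem, $\mathbb E\|G\|_P\le1$.

If $\|e\|_P=0$, queries in direction $e$ are noiseless. Otherwise apply Lemma 3, with exponent $q$, to $\pm\langle\zeta,e\rangle/\|\langle\zeta,e\rangle\|_{L^q}$. It shows that a majority vote satisfies Assumption 1 with

$$n(w)=C\Big(1+\frac{q\sigma^2}{bw^2}\Big)\qquad\text{for }w\ge3C_*\sqrt q\,\beta.$$

Consequently,

$$\max_{1\le k\le K}k^2n(kw)\le C\Big(K^2+\frac{q\sigma^2}{bw^2}\Big).$$

Apply Theorem 3 with $w=c\varepsilon/\big(R\log(3bdMR/\varepsilon)\big)$ and $\delta=w/M$. The hypothesis on $\varepsilon$ makes this tolerance admissible. ∎

### E.3 Proof of Theorem 5

*Step 1.* Put $a=\sigma b^{1/p}/4$ and consider the losses $gx_1$. In both instances, $g=a$ with probability $1/(4b)$. Otherwise $g=-a/(8b)$ in the first instance, and $g=-a/b$ in the second. In both cases $\|g\|_{L^p}\le2ab^{-1/p}=\sigma/2$, so their batch averages follow $\mathcal G_{b,p}$.

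A batch sum is positive if it contains the value $a$, and negative otherwise. The two instances therefore produce the same law of answers. Their mean slopes are at least $\beta/32$ and at most $-\beta/8$, respectively. The two errors sum to at least $2R\beta/32$ at every point, which proves the first bound.

*Step 2.* Put $\tau=\frac12\min\{1,\sqrt{d/(Nb)}\}$. For $\theta\in[-\tau,\tau]^d$, let $\xi\in\{\pm1\}^d$ have independent coordinates with means $\theta_j$, and let

$$f(x,\xi)=\frac{\sigma\tau}{4R}\|x\|^2-\frac\sigma{2\sqrt d}\langle\xi,x\rangle.$$

The gradient noise has norm at most $\sigma$, and the mean gradient has norm at most $\sigma\tau\le M$. The minimizer is $R\theta/(\tau\sqrt d)\in\mathbb B(R)$. With $\hat\theta=\tau\sqrt d\,\hat x/R$,

$$f(\hat x)-f^*=\frac{\sigma R}{4\tau d}\|\hat\theta-\theta\|^2.\tag{11}$$

*Step 3.* The scores $S_1,\dots,S_d$ of a batch with respect to $\theta$ are centered and orthogonal, with variances $b/(1-\theta_j^2)\le4b/3$. For any bit $o$ computed from the batch, Bessel's inequality gives

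$$\sum_j(\partial_j\mathbb Eo)^2=\sum_j(\mathbb E[oS_j])^2\le\frac{4b}3\operatorname{Var}(o).$$

So the Fisher information of one answer has trace at most $4b/3$. By the chain rule, the information $I$ of the whole transcript has trace at most $4Nb/3\le d/(3\tau^2)$.

*Step 4.* Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\theta_j/(2\tau))$, whose Fisher information is $\pi^2/\tau^2$. The van Trees inequality [21] states that

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\big(\mathbb EI_{jj}+\pi^2/\tau^2\big)^{-1}.$$

Summing over $j$ and using the Cauchy–Schwarz inequality gives $\mathbb E\|\hat\theta-\theta\|^2\ge d\tau^2/11$. By (11), the risk is at least $\sigma R\tau/44$, which is the second bound. ∎
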